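\documentclass[11pt,a4paper]{amsart}

\usepackage{a4wide}
\usepackage{amsmath, amsthm, amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbf{E}}
\newcommand{\Pb}{\mathbf{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}

\numberwithin{equation}{section}

\title[Multiple Entry Games with Forced Exits]{Catastrophe Risk and Collusion in Multiple Entry Games with Forced Exits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study multiple entry with Poisson forced exits when $n\geq2$ identical risk neutral investors compete for each entry and ties are settled by a fair lottery. The entry threshold of a single investor is known not to depend on the probability $p$ that the opportunity survives an exit. Under competition, this probability determines how long the investors can delay entry. For a linear diffusion with natural boundaries and a non-decreasing running payoff, we find the largest joint payoff over all Nash equilibria and attain it with an explicit subgame perfect threshold rule. For geometric Brownian motion, we let the index $M$ of the catastrophic exit have an arbitrary law. We prove that some equilibrium pays more than the competitive payoff if and only if $\sum_k p_n^k/\Pb(M>k)<\infty$, where the constant $p_n$ is explicit and does not involve the payoff or the costs. For two investors, $p_2>8/9$.
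\end{abstract}

\maketitle

\section{Introduction}

We consider a project whose uncertain returns are driven by a diffusion $X$ and which is started at a lump sum cost $K$ and run at a cost rate $C$. An investor with an exclusive right to the project waits beyond the point where its net present value turns positive, see, e.g., \cite{DP}. When rivals can take the same project, the threat of preemption removes this delay, see \cite{FT, Grenadier}. Equilibria of such timing games are analysed in considerable generality in \cite{CO, Steg}.

In the model of Wang \cite{Wang}, the project is terminated at the jumps of a Poisson process with intensity $\lambda$ and can then be started anew. Lempa \cite{Lempa} solved this problem for general diffusions and added a catastrophe risk: the opportunity survives each jump only with probability $p$. He found that the optimal entry threshold is the same for all $p$. The aim of this paper is to find out what becomes of this invariance when the re-entry is open to rivals. The question is natural if a forced exit is a liquidation, since the seized asset need not return to its previous owner. We let $n$ identical risk neutral investors compete for every entry. Entries are public, ties are settled by a fair lottery, and there are no side payments. Forced exits then make the preemption game a repeated one, and the investors may collude tacitly on a delay.

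We have three results, all for a non-decreasing running payoff. First, for a linear diffusion with natural boundaries, we determine the largest joint payoff over all Nash equilibria, including asymmetric, history dependent and correlated ones (Theorem \ref{Main}). It is attained by a subgame perfect rule with a single threshold. This threshold lies between the break-even point and the threshold of \cite{Lempa}, and it is strictly increasing in $p$ whenever it differs from both.

Second, we study when any collusion is possible. For geometric Brownian motion with drift $\alpha$ and volatility $\beta$, and discount rate $r$, the condition is
\begin{equation}\label{pn}
p>p_n:=\left(1-\frac{1}{(2n-1)^2}\right)\frac{r+\lambda+\nu^2/2}{\lambda},\qquad \nu=\frac{\alpha}{\beta}-\frac{\beta}{2}.
\end{equation}
The payoff and the costs play no role here, and we characterise the diffusions for which the costs drop out in this way (Proposition \ref{Rigid}). In the limit of frequent exits, with the annuitised cost held fixed, the critical probability is $1-(2n-1)^{-2}$ for every diffusion in our class (Proposition \ref{Fast}). For two investors this is $8/9$, whereas the critical discount factor for collusion by trigger strategies in a repeated Bertrand duopoly is $1/2$.

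Third, for geometric Brownian motion we let the index $M$ of the catastrophic jump have any distribution. Collusion is then possible if and only if $\sum_k p_n^k/\Pb(M>k)<\infty$ (Theorem \ref{Series}).

The round by round structure of the single investor problem is already present in \cite{CL}. Trigger strategies and the use of the harshest punishment go back to \cite{Friedman, Abreu}, and the observation that collusion is hardest in good states is due to \cite{RS}, see also \cite{Kandori}. In those papers the players move at fixed dates. Collusive delay in continuous time appears in \cite{FT, BLM, Steg24}, where investment is irreversible and collusion rests on the rival's ability to add capacity. Threshold equilibria of repeated switching games are constructed in \cite{LL}. The closest precedent for our third result is the series test of Bernheim and Dasgupta \cite{BD} for smooth repeated games. There the gain from a deviation is of second order, and cooperation can survive continuation probabilities that tend to zero. Here it is of first order, which produces the critical rate $p_n$. We are not aware of earlier work on the game considered below.

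Section 2 fixes the notation and Section 3 defines the game. Section 4 contains the solution for Bernoulli catastrophes, Section 5 the series test, and Section 6 two examples.

\section{The Probabilistic Setting}

Let $X$ be a regular diffusion on $(0,\infty)$ without killing and with generator $\A=\frac12\beta^2(x)\frac{d^2}{dx^2}+\alpha(x)\frac{d}{dx}$, where $\alpha$ and $\beta>0$ are continuous. Both boundaries are assumed to be natural. Let $N$ be an independent Poisson process with intensity $\lambda>0$ and jump times $0=T_0<T_1<\cdots$. The following facts can be found in \cite[Chapter II]{BoSa}.

Let $S'$ and $m'$ be the scale and speed densities, so that $(u'/S')'=m'\A u$. For $s>0$, let $\psi_s$ and $\varphi_s$ be the positive increasing and decreasing solutions of $\A u=su$. The functions $\psi_s$ and $\psi_s'/S'$ increase from $0$ to $\infty$, and $\varphi_s$ decreases from $\infty$ to $0$. We write
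\[ b_s=\psi_s'/\psi_s>0,\qquad a_s=\varphi_s'/\varphi_s<0,\qquad B_s=\psi_s\varphi_s(b_s-a_s)/S', \]
where the Wronskian $B_s$ is a constant. The resolvent $R_sf(x)=\E_x\int_0^\infty e^{-st}f(X_t)dt$ is given by
\begin{equation}\label{Green}
R_sf(x)=B_s^{-1}\left(\varphi_s(x)\int_0^x\psi_sfm'\,dy+\psi_s(x)\int_x^\infty\varphi_sfm'\,dy\right)
\end{equation}
for $f$ in the class $L_1^s$ of functions with $R_s|f|<\infty$. For $\tau_z=\inf\{t\geq0:X_t\geq z\}$ and $x\leq z$, we have $\E_x[e^{-s\tau_z}]=\psi_s(x)/\psi_s(z)$. Discounted payoffs at an infinite time are taken to be zero.

Given a discount rate $r>0$ and $p\in(0,1]$, we put
\[ q=r+\lambda,\qquad \rho=r+(1-p)\lambda,\qquad \Pi=\lambda R_q. \]
For $f\geq0$, we then have
\begin{equation}\label{Pi}
\E_x\left[e^{-rT_k}f(X_{T_k})\right]=\Pi^kf(x),\qquad \sum_{j\geq1}p^j\Pi^jf=\lambda pR_\rho f.
\end{equation}

\section{The Entry Game}

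The running payoff $h$ and the costs $C,K\geq0$ satisfy the following assumption throughout. Its last condition excludes the case in which entry is never profitable.

\begin{assumption}\label{SA}
The function $h\in L_1^r$ is continuous and non-decreasing, $h(0+)=0$, and $0<C+qK<h(\infty)\leq\infty$.
\end{assumption}

Put $h_C=h-C-qK$ and $g=R_qh_C$. Thus $g(x)$ is the net present value of entering at $x$ and running the project until the next jump of $N$.

The interval $[T_k,T_{k+1})$ is called round $k$, and the project is vacant at the start of each round. The catastrophe occurs at $T_M$, where $M\in\{1,2,\dots,\infty\}$ is independent of everything else and is not revealed in advance. Round $k$ is therefore played with probability $w_k=\Pb(M>k)$. The \emph{Bernoulli case} is $w_k=p^k$. As in the solution of \cite{Lempa}, a trial is then made at every jump of $N$, whether or not the project is running.

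There are $n\geq2$ investors. At the start of each round, each of them receives a private signal. The signals may be correlated, but they are independent of $X$, $N$, $M$ and the lotteries below. A \emph{plan} is a stopping time of the right-continuous canonical filtration on the space of continuous paths. A \emph{strategy} of investor $i$ selects a plan $\tau_i^k$ for each round $k$, measurably in her signals so far and the public history. This history consists of the paths of $X$ and $N$ up to $T_k$ and the times, applicants and winners of earlier entries.

The plans are applied to the path $X^k=(X_{T_k+t})_{t\geq0}$. Let $\tau^k=\min_i\tau_i^k$. If $T_k+\tau^k<T_{k+1}$, the investors with $\tau_i^k=\tau^k$ apply at that time, and a fair lottery picks one of them. She alone pays $K$ and receives $h(X)-C$ until $T_{k+1}$. It is convenient to let the play go on forever and to weight round $k$ by $w_k$. By the strong Markov property and the lack of memory of $N$, the payoff of investor $i$ is
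\begin{equation}\label{Payoff}
J_i=\sum_{k\geq0}w_k\E_x\left[e^{-rT_k-q\tau^k}g(X^k_{\tau^k})\frac{\one\{\tau_i^k=\tau^k\}}{\#\{l:\tau_l^k=\tau^k\}}\right].
\end{equation}
For all strategies, the $k$th term is bounded in absolute value by $\Pi^kR_q|h_C|(x)$, and these bounds sum to $R_r|h_C|(x)<\infty$. Nash equilibria refer to \eqref{Payoff} with a given initial state $x$.

The next lemma describes a single round. Its assertions about $x^*$ are known from \cite{CL, Lempa}. We write
\[ W_z(x)=\E_x\left[e^{-q\tau_z}g(X_{\tau_z})\right]=\begin{cases}g(z)\psi_q(x)/\psi_q(z),&x<z,\\ g(x),&x\geq z,\end{cases}\qquad f_z=W_z-g^+. \]

\begin{lemma}\label{Round}
\begin{itemize}
\item[(1)] We have $g'>0$, and $qR_qh$ maps $(0,\infty)$ onto $(0,h(\infty))$. In particular, $g$ has a unique zero $x_0$.
\item[(2)] The equation $\int_0^{x}\psi_qh_Cm'\,dy=0$ has a unique root $x^*$, and $x^*>x_0$. For $z\in[x_0,x^*]$, the function $f_z$ is non-decreasing in $z$, vanishes on $[z,\infty)$ and satisfies $0\leq f_z\leq g(z)$. It is positive on $(0,z)$ if $z>x_0$.
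\item[(3)] Let $z\in[x_0,x^*]$, and let $\tau$ be a plan such that almost surely $X_t\notin(z,x^*)$ for all $t<\tau$. Then, for each $t\geq0$,
\[ \E_x\left[e^{-q\tau}g(X_\tau)\mid\mathcal F_t\right]\leq e^{-qt}W_z(X_t)\quad\text{on }\{t\leq\tau\}. \]
\end{itemize}
\end{lemma}

\begin{proof}
(1) Since $R_q$ maps constants to constants, \eqref{Green} gives
\[ B_qg'(x)=\varphi_q'(x)\int_0^x\psi_q(h-h(x))m'\,dy+\psi_q'(x)\int_x^\infty\varphi_q(h-h(x))m'\,dy>0. \]
Stopping at the hitting time of $y$ yields
\begin{equation}\label{Upper}
qR_qh(x)\leq h(y)+q\frac{\psi_q(x)}{\psi_q(y)}R_qh(y),\qquad x<y,
\end{equation}
and $qR_qh(x)\geq h(y)(1-\varphi_q(x)/\varphi_q(y))$ for $x>y$. These bounds identify the limits of $qR_qh$ at the boundaries.

(2) The integral is negative as long as $h_C\leq0$ and then increases strictly to infinity. Hence $x^*$ is unique and $h_C>0$ on $[x^*,\infty)$. By \eqref{Green},
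\begin{equation}\label{Ratio}
\left(\frac{g}{\psi_q}\right)'(x)=-\frac{S'(x)}{\psi_q^2(x)}\int_0^x\psi_qh_Cm'\,dy,\qquad W_{x^*}=R_q\left(h_C\one_{[x^*,\infty)}\right).
\end{equation}
Thus $g(x^*)>0$ and $g/\psi_q$ is strictly increasing on $(0,x^*]$, which implies the remaining claims.

(3) By \eqref{Ratio}, $W_{x^*}$ is a $q$-excessive majorant of $g$. This settles the case $z=x^*$. For $z<x^*$, it settles the event $\{X_t\geq x^*\}$, on which $W_z(X_t)=W_{x^*}(X_t)$. If $X_t\in(z,x^*)$, then $\tau=t$. If $X_t\leq z$, the path stays in $(0,z]$ up to $\tau$, and there $W_z$ is a non-negative multiple of $\psi_q$ which dominates $g$.
\end{proof}

By part (3), a single investor uses the plan $\tau_{x^*}$ in every round, whatever the law of $M$. If all investors use $\tau_{x_0}$, their joint payoff is the \emph{competitive payoff}
\[ V^c(x)=\sum_{k\geq0}w_k\Pi^kg^+(x). \]
We call a Nash equilibrium \emph{collusive} if $\sum_iJ_i>V^c(x)$. For a sequence $(z_k)$ in $[x_0,x^*]$, we put
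\begin{equation}\label{Uk}
U_k=\sum_{j\geq1}w_{k+j}\Pi^jf_{z_{k+j}}.
\end{equation}
This is the joint gain from using the thresholds $z_{k+1},z_{k+2},\dots$ instead of $x_0$, as seen from round $k$. The function $U_k$ is continuous, because the $f_z$ are uniformly bounded and $\Pi1=\lambda/q<1$.

\section{The Solution}

\subsection{Necessary Conditions}

Suppose that the investors wait until $X$ reaches $z>x_0$. Just below $z$, each of them could take the whole of $g(z)$ instead of an $n$th of it, and only the loss of future gains can deter her. The next lemma shows that every equilibrium is bound by this constraint, for any law of $M$.

\begin{lemma}\label{Necessary}
In every Nash equilibrium, $J_i\geq V^c(x)/n$ for all $i$. Moreover, there is a sequence $(z_k)$ in $[x_0,x^*]$ such that $\sum_iJ_i\leq\sum_kw_k\Pi^kW_{z_k}(x)$ and
\begin{equation}\label{NC}
(n-1)w_kg(z_k)\leq U_k(z_k),\qquad k\geq0.
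\end{equation}
\end{lemma}

\begin{proof}
With the plan $\tau_{x_0}$, an investor never enters at a negative value, and she wins with probability at least $1/n$ when the round starts above $x_0$. This plan therefore secures $g^+(X_{T_k})/n$ in round $k$, whatever the others do. The first claim follows.

Let $z_k$ be the smallest $z\in[x_0,x^*]$ such that, in the equilibrium, almost surely $X_t^k\notin(z,x^*)$ for all $t<\tau^k$. Conditionally on the history at $T_k$ and the signals, $\tau^k$ is a plan and $X^k$ is a copy of $X$. By Lemma \ref{Round}(3), the conditional joint payoff of round $k$ is at most $W_{z_k}(X_{T_k})$. This gives the bound on $\sum_iJ_i$.

Condition \eqref{NC} is trivial if $z_k=x_0$. Otherwise, let $y\in(x_0,z_k)$. By the minimality of $z_k$ and the continuity of the paths, there is a rational $t\geq0$ for which the event
\[ \Omega_0=\{t<\tau^k,\ y<X_t^k<x^*\} \]
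has positive probability. Almost surely on $\Omega_0$, we have $X_t^k\leq z_k$. Put $\Omega_1=\Omega_0\cap\{T_k+t<T_{k+1}\}$, and write $\langle F\rangle=\E_x[e^{-rT_k-qt}F(X_t^k);\Omega_0]$.

Consider the following deviation of investor $i$. In round $k$, she changes her plan to $t+\varepsilon$ if $\tau_i^k>t$ and $y<X_t^k<x^*$. If $\Omega_1$ occurs, which she can observe, she uses $\tau_{x_0}$ in all later rounds. In all other respects she follows her strategy. The play is unchanged before round $k$ and outside $\Omega_1$. On $\Omega_0$, she is the first and only applicant once $\varepsilon$ is small enough. As $g$ is bounded below, Fatou's lemma shows that the lower limit, as $\varepsilon\to0$, of her payoff from rounds $k,k+1,\dots$ on $\Omega_1$ is at least
\[ \Big\langle w_kg+\frac1n\sum_{j\geq1}w_{k+j}\Pi^jg^+\Big\rangle. \]
Her equilibrium payoff from these rounds on $\Omega_1$ cannot be smaller. By Lemma \ref{Round}(3), the sum of these equilibrium payoffs over $i$ is at most
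\[ \Big\langle w_kW_{z_k}+\sum_{j\geq1}w_{k+j}\Pi^jW_{z_{k+j}}\Big\rangle. \]
Hence $\langle w_kW_{z_k}+U_k-nw_kg\rangle\geq0$, and the function in brackets is non-negative at some point of $(y,z_k]$. Letting $y\uparrow z_k$ gives \eqref{NC}.
\end{proof}

In the Bernoulli case with a constant threshold $z\in(x_0,x^*]$, condition \eqref{NC} reads $n\leq\Gamma(z)$, where
\begin{equation}\label{GammaDef}
\Gamma(z)=1+\frac{\lambda pR_\rho f_z(z)}{g(z)}=1+\sum_{j\geq1}p^j\,\frac{\Pi^jf_z(z)}{g(z)}.
\end{equation}
Differentiation and the boundary behaviour at $0$ show that
\[ \lambda p\int_0^z\psi_\rho\psi_qm'\,dy=\frac{\psi_q'(z)\psi_\rho(z)-\psi_\rho'(z)\psi_q(z)}{S'(z)}. \]
Inserting this into \eqref{Green}, we obtain
\begin{equation}\label{Gamma}
\Gamma(z)=\Gamma_0(z)-\frac{\lambda p\,\varphi_\rho(z)}{B_\rho\,g(z)}\int_{x_0}^z\psi_\rho gm'\,dy,\qquad \Gamma_0=\frac{b_q-a_\rho}{b_\rho-a_\rho}>1.
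\end{equation}
The function $\Gamma_0$ does not involve $h$, $C$ or $K$. We have $\Gamma<\Gamma_0$ on $(x_0,x^*]$, and $\Gamma$ extends continuously to $[x_0,x^*]$ with $\Gamma(x_0)=\Gamma_0(x_0)$. Our candidate threshold is
\begin{equation}\label{xn}
x_n^*=\max\big(\{x_0\}\cup\{z\in[x_0,x^*]:\Gamma(z)\geq n\}\big).
\end{equation}

\begin{lemma}\label{Stationary}
Suppose that $0<w_{k+1}\leq pw_k$ for all $k$. If $(z_k)$ satisfies \eqref{NC}, then $z_k\leq x_n^*$ for all $k$.
\end{lemma}

\begin{proof}
Let $z=\sup_kz_k$. Since $f_{z_k}\leq f_z$, condition \eqref{NC} and \eqref{Pi} give $(n-1)g(z_k)\leq\lambda pR_\rho f_z(z_k)$ for all $k$. By continuity, the same inequality holds at $z$. Thus $z=x_0$ or $\Gamma(z)\geq n$.
\end{proof}

\subsection{Sufficient Conditions}

Given a sequence $(z_k)$ in $[x_0,x^*]$, we define the \emph{trigger profile} as follows. In round $k$, every investor applies whenever the project is vacant and $X\geq z_k$. If an entry ever takes place below the threshold of its round, all later thresholds are replaced by $x_0$. This rule prescribes the play after every history, also in the middle of a round. It is \emph{subgame perfect} if it is a Nash equilibrium of each continuation game.

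\begin{theorem}\label{Main}
Let Assumption \ref{SA} hold and let $w_k=p^k$, where $p\in(0,1]$. Define $x_n^*$ by \eqref{Gamma} and \eqref{xn}.
\begin{itemize}
\item[(1)] The trigger profile with the constant threshold $x_n^*$ is subgame perfect. Its joint payoff is $V_n=W_{x_n^*}+\lambda pR_\rho W_{x_n^*}$.
\item[(2)] Every Nash equilibrium satisfies $V^c(x)\leq\sum_iJ_i\leq V_n(x)$.
\item[(3)] A collusive equilibrium exists if and only if $x_n^*>x_0$. This is the case if $n<\Gamma_0(x_0)$, and it is not the case if $n\geq\max_{[x_0,x^*]}\Gamma_0$.
\item[(4)] The threshold $x_n^*$ is non-increasing in $n$ and non-decreasing in $p$. It equals $x_0$ if $\lambda p/q\leq1-1/n$, and it is strictly increasing in $p$ wherever $x_0<x_n^*<x^*$.
\end{itemize}
\end{theorem}

The proof needs two lemmas. The first holds for any law of $M$.

\begin{lemma}\label{Trigger}
The trigger profile is subgame perfect if, for all $k$,
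\begin{equation}\label{SC}
nw_kg\leq w_kW_{z_k}+U_k\quad\text{on }(x_0,z_k).
\end{equation}
In particular, the competitive profile $z_k\equiv x_0$ is subgame perfect.
\end{lemma}

\begin{proof}
By lack of memory, a continuation game that starts with a vacant project is the same as one that starts at the beginning of a round. With her rivals' strategies fixed, an investor faces a dynamic programme whose stages are the rounds. The bound following \eqref{Payoff} makes the late rounds uniformly negligible, so it suffices to rule out deviations in a single round.

Suppose that no punishment has begun and that she uses the plan $\tau$ in round $k$. Write $z=z_k$. On $\{\tau\geq\tau_z\}$ she gains nothing, as $g(X_{\tau_z})\geq0$, and the later rounds are unaffected. On $\{\tau<\tau_z\}$, if the round lasts until $\tau$, she receives $g(X_\tau)$ instead of $W_z(X_\tau)/n$ and loses an $n$th of $U_k(X_\tau)$. Her gain is thus at most
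\[ \frac1n\E_x\left[e^{-q\tau}\left(nw_kg-w_kW_z-U_k\right)(X_\tau);\ \tau<\tau_z\right]. \]
The integrand is non-positive, by \eqref{SC} when $X_\tau>x_0$ and trivially otherwise. The punishment phase is the special case $z_k\equiv x_0$, in which \eqref{SC} is void.
\end{proof}

The second lemma shows that, in the Bernoulli case, \eqref{SC} only has to be checked at the threshold.

\begin{lemma}\label{Inside}
Let $z\in(x_0,x^*]$ satisfy $\Gamma(z)\geq n$, and put $U=\lambda pR_\rho f_z$. Then $F=W_z+U-ng$ is non-negative on $[x_0,z]$.
\end{lemma}

\begin{proof}
Let $D=f_z+U\geq0$, so that $F=D-(n-1)g$ on $[x_0,z]$. We have $F(x_0)\geq0$ and $F(z)\geq0$. On $(x_0,z)$, the equations $(\A-q)f_z=h_C$ and $(\A-\rho)U=-\lambda pf_z$ give
\[ \A D=\rho D+h_C,\qquad (\A-q)F=nh_C-\lambda pD. \]
Choose $c\in[x_0,z]$ such that $h_C\leq0$ on $(x_0,c)$ and $h_C\geq0$ on $(c,z)$.

The function $U$ is continuously differentiable and is a positive multiple of $\varphi_\rho$ on $[z,\infty)$. Also $f_z'(z-)\leq0$, since $f_z\geq0=f_z(z)$. Hence $D'(z-)<0$. On $(c,z)$ we have $\A D\geq0$, so $D'/S'$ is non-decreasing and therefore negative. As $g$ increases, $F\geq F(z)\geq0$ on $[c,z]$. On $(x_0,c)$ we have $(\A-q)F\leq0$, and $F\geq0$ at both endpoints. The minimum principle gives $F\geq0$ there as well.
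\end{proof}

\begin{proof}[Proof of Theorem \ref{Main}]
Part (1) follows from Lemmas \ref{Trigger} and \ref{Inside} and from \eqref{Pi}. Part (2) follows from Lemmas \ref{Necessary} and \ref{Stationary}, since $W_z$ is non-decreasing in $z$.

If $x_n^*=x_0$, then $V_n=V^c$. Otherwise $V_n-V^c\geq\lambda pR_\rho f_{x_n^*}>0$. The rest of part (3) follows from $\Gamma(x_0)=\Gamma_0(x_0)$ and $\Gamma<\Gamma_0$ on $(x_0,x^*]$.

For $z>x_0$, the coefficients of the series \eqref{GammaDef} are positive and do not depend on $p$. So $\Gamma(z)$ is strictly increasing in $p$, and the monotonicity claims in part (4) follow from \eqref{xn} and the continuity of $\Gamma$. Finally, Lemma \ref{Round}(2) gives $\Gamma(z)<1+\lambda p/\rho=q/\rho$, and $q/\rho\leq n$ when $\lambda p/q\leq1-1/n$.
\end{proof}

\begin{remark}
Neither the monopoly threshold $x^*$ nor the competitive threshold $x_0$ depends on $p$. Catastrophe risk acts only on the collusive outcomes between them, and there an increase in the risk makes entry occur earlier.
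\end{remark}

\subsection{The Critical Number of Investors}

We remain in the Bernoulli case. Put $n^*=\max_{[x_0,x^*]}\Gamma$. Collusion is possible for $n<n^*$ and impossible for $n>n^*$. We first determine when this number is unaffected by the costs. The drifts that appear are known from filtering theory \cite{Benes}.

\begin{proposition}\label{Rigid}
Fix $r$, $\lambda$, $p$ and $h$. The following are equivalent.
\begin{itemize}
\item[(1)] The number $n^*$ is the same for all costs allowed by Assumption \ref{SA}.
\item[(2)] The function $\Gamma_0$ is constant.
\item[(3)] There is a $C^2$ coordinate $y$ mapping $(0,\infty)$ increasingly onto $\mathbf R$ in which $\A=\frac12\frac{d^2}{dy^2}+\nu(y)\frac{d}{dy}$, where $\nu(y)=\pm\mu$ or $\nu(y)=\mu\tanh(\mu y)$ for some $\mu\geq0$.
\end{itemize}
In this case, a collusive equilibrium exists if and only if
\begin{equation}\label{Constant}
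n<\Gamma_0=\frac12\left(1+\sqrt{\frac{\mu^2+2q}{\mu^2+2\rho}}\right).
\end{equation}
\end{proposition}

\begin{proof}
Assume (1). By Lemma \ref{Round}(1), every point is the break-even point $x_0$ for some choice of costs, so $\Gamma_0\leq n^*$ everywhere. Then $\Gamma<n^*$ on $(x_0,x^*]$, which forces $\Gamma_0(x_0)=n^*$. This proves (2), and the converse is clear.

Assume (2). Both $b_s$ and $a_s$ solve the Riccati equation
\begin{equation}\label{Riccati}
\tfrac12\beta^2(u'+u^2)+\alpha u=s.
\end{equation}
Substituting $b_q=\Gamma_0b_\rho+(1-\Gamma_0)a_\rho$ gives $\frac12\beta^2\Gamma_0(\Gamma_0-1)(b_\rho-a_\rho)^2=\lambda p$. Hence $\beta(b_\rho-a_\rho)=2\theta$ is constant. The coordinate $y=(2\theta)^{-1}\log(\psi_\rho/\varphi_\rho)$ has range $\mathbf R$ and derivative $1/\beta$, so the volatility is one in this coordinate. Put $\chi=(\psi_\rho\varphi_\rho)^{-1/2}$. The operator $u\mapsto\chi(\A-\rho)(u/\chi)$ has leading coefficient $\frac12$ and annihilates $e^{\pm\theta y}$, so it equals $\frac12(u''-\theta^2u)$. Comparing the first order terms gives $\nu=\chi'/\chi$, and taking $u=\chi$ gives $\chi''=(\theta^2-2\rho)\chi$. As $\chi>0$ on $\mathbf R$, we must have $\chi=c_1e^{\mu y}+c_2e^{-\mu y}$ with $\mu,c_1,c_2\geq0$. After a shift of $y$, this is (3).

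Under (3), with $\chi'/\chi=\nu$, the functions $\psi_s$ and $\varphi_s$ are $e^{\pm y\sqrt{\mu^2+2s}}/\chi(y)$. This gives the formula in \eqref{Constant}, and the criterion follows from Theorem \ref{Main}(3).
\end{proof}

For geometric Brownian motion, \eqref{Constant} is condition \eqref{pn}. When exits are frequent, all diffusions in our class behave alike.

\begin{proposition}\label{Fast}
Fix $X$, $h$, $r$, $p$ and the annuitised cost $C+qK$. For all large $\lambda$, a collusive equilibrium exists if $p>1-(2n-1)^{-2}$, and none exists if $p<1-(2n-1)^{-2}$.
\end{proposition}

\begin{proof}
By monotonicity in $p$, we may take $p<1$. We claim that $b_s/\sqrt{2s}$ and $-a_s/\sqrt{2s}$ tend to $1/\beta$ locally uniformly as $s\to\infty$. By \eqref{Riccati}, the positive function $u=b_s/\sqrt{2s}$ satisfies
\[ u'=\sqrt{2s}\,(\beta^{-2}-u^2)-2\alpha\beta^{-2}u. \]
Let $x$ range over a compact set, put $l=1/\beta(x)$, and take a small $\varepsilon>0$. Choose $d>0$ such that $|1/\beta-l|<\varepsilon$ on $[x-d,x]$. On this interval, for some $c>0$ and all large $s$, we have $u'\leq-c\sqrt s\,u^2$ where $u\geq l+2\varepsilon$, and $u'\geq c\sqrt s$ where $u\leq l-2\varepsilon$. If $u(x)>l+2\varepsilon$, this inequality holds on the whole interval, so $1/u(x)\geq cd\sqrt s$. If $u(x)<l-2\varepsilon$, we get $u(x)\geq cd\sqrt s$ in the same way. Both are impossible for large $s$. The argument for $a_s$ uses $[x,x+d]$. It follows that
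\[ \Gamma_0\to\tfrac12\left(1+(1-p)^{-1/2}\right)\quad\text{locally uniformly as }\lambda\to\infty. \]

By Theorem \ref{Main}(3), it remains to show that $[x_0,x^*]$ stays in a compact set. Take $x<y$ with $h_C(y)<0$. By the claim, $q\psi_q(x)/\psi_q(y)\to0$. As $R_qh\leq R_rh$, \eqref{Upper} gives $x_0>x$ for large $\lambda$. Next take $y$ with $h_C(y)>0$. Then
\[ \int_0^y\psi_qm'\,du=\frac{\psi_q(y)b_q(y)}{qS'(y)}=o(\psi_q(y)),\qquad \int_y^{y+1}\psi_qh_Cm'\,du\geq\psi_q(y)h_C(y)\int_y^{y+1}m'\,du. \]
Since $h_C$ is bounded below, $x^*<y+1$ for large $\lambda$.
\end{proof}

\section{General Catastrophe Times}

We now allow any law of $M$. The thresholds can then vary from round to round, and \eqref{NC} is an infinite system of nonlinear inequalities. For geometric Brownian motion, we can decide exactly when it has a non-trivial solution.

\begin{theorem}\label{Series}
Let Assumption \ref{SA} hold, let $X$ have the generator $\frac12\beta^2x^2\frac{d^2}{dx^2}+\alpha x\frac{d}{dx}$, and define $p_n$ by \eqref{pn}. For any initial state, a collusive Nash equilibrium exists if and only if
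\begin{equation}\label{Test}
\sum_{k\geq0}\frac{p_n^k}{\Pb(M>k)}<\infty,
\end{equation}
where $1/0=\infty$. If \eqref{Test} holds, the equilibrium can be chosen to be a subgame perfect trigger profile.
\end{theorem}

We express all functions and thresholds in the coordinate $y=\beta^{-1}\log(x/x_0)$. The process is then a Brownian motion with drift $\nu$, and $[x_0,x^*]$ becomes an interval $[0,y^*]$. With $\theta_s=\sqrt{\nu^2+2s}$, we have $b_s=\theta_s-\nu$, $a_s=-\theta_s-\nu$ and
\[ R_sf(y)=\frac1{\theta_s}\left(\int_{-\infty}^ye^{a_s(y-u)}f(u)du+\int_y^\infty e^{b_s(y-u)}f(u)du\right). \]
In particular, for $f\geq0$ and $t\geq0$,
\begin{equation}\label{Harnack}
e^{a_qt}\,\Pi f(y)\leq\Pi f(y+t)\leq e^{b_qt}\,\Pi f(y).
\end{equation}
We write $b=b_q$, $\kappa=\lambda/(q+\nu^2/2)<1$ and $\xi(y)=e^{by}\one_{\{y<0\}}$. The first lemma compares the gain $f_z$ with $\xi$.

\begin{lemma}\label{Compare}
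For $z\in[0,y^*]$, we have $f_z\geq e^{-bz}g(z)\xi$ and $\Pi f_z\leq e^{2\nu^+z}g(z)\Pi\xi$.
\end{lemma}

\begin{proof}
The first inequality is an equality for $y<0$ and is trivial for $y\geq0$. For the second, put $\omega=g'-bg$. By \eqref{Ratio},
\[ \omega(t)=-2\int_{-\infty}^0e^{-a_qu}h_C(t+u)du, \]
so $\omega$ is non-increasing, and it is non-negative on $[0,y^*]$. Integrating $(e^{-bt}g)'=e^{-bt}\omega$ gives
\[ g(z)=\int_0^z\omega(t)e^{b(z-t)}dt,\qquad f_z(y)=\int_0^z\omega(t)\xi(y-t)dt. \]
The operator $\Pi$ commutes with translations, and $-a_q=b+2\nu$. Thus \eqref{Harnack} yields
\[ \Pi f_z\leq\Pi\xi\int_0^z\omega(t)e^{(b+2\nu)t}dt\leq e^{2\nu^+z}\,\Pi\xi\int_0^z\omega(t)e^{bt}dt. \]
The last integral is at most $g(z)$, because the difference equals
\[ \int_0^{z/2}\big(\omega(t)-\omega(z-t)\big)\big(e^{b(z-t)}-e^{bt}\big)dt\geq0. \qedhere \]
\end{proof}

\begin{lemma}\label{Weights}
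Suppose that $p_n<1$. Take $p=p_n$ and $a=a_\rho$, and define
\[ \pi_j(y)=\frac{e^{-ay}}{n-1}\,p^j\,\Pi^j\xi(y),\qquad j\geq1,\ y\in[0,y^*]. \]
Then $\sum_j\pi_j(y)=1$. Moreover, there is a constant $A$ such that, for all $y\in[0,y^*]$, $i\geq1$ and $l\geq0$,
\begin{equation}\label{Tail}
\pi_{i+l}(y)\leq A(p\kappa)^l\pi_i(y),\qquad \pi_{i+1}(y)\geq\pi_i(y)/A.
\end{equation}
\end{lemma}

\begin{proof}
For any $p\in(0,1]$ and $y\geq0$, we obtain from \eqref{Pi} that
\[ \sum_{j\geq1}p^j\Pi^j\xi(y)=\frac{\lambda p\,e^{a_\rho y}}{\theta_\rho(\theta_q+\theta_\rho)}=\frac{e^{a_\rho y}}2\left((1-p\kappa)^{-1/2}-1\right). \]
At $p=p_n$, this equals $(n-1)e^{ay}$. Comparing the coefficients of $p^j$ at $y=0$ gives $\Pi^j\xi(0)=\frac12\binom{2j}{j}(\kappa/4)^j$. Hence $\Pi^{j+1}\xi(0)/\Pi^j\xi(0)\in[\kappa/2,\kappa]$. By \eqref{Harnack}, the ratio $\Pi^j\xi(y)/\Pi^j\xi(0)$ is bounded above and away from zero, uniformly in $j\geq1$ and $y\in[0,y^*]$. This proves \eqref{Tail}.
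\end{proof}

The proof of necessity below compares \eqref{NC} with a fractional linear recursion. This idea is borrowed from branching processes in varying environments \cite{Agresti}.

\begin{proof}[Proof of Theorem \ref{Series}]
If $w_k=0$ for some $k$, backward induction in \eqref{NC} gives $z_k=0$ whenever $w_k>0$. If all $w_k$ are positive and $p_n\geq1$, then $\Gamma_0\leq n$ for $p=1$, and Lemma \ref{Stationary} with $p=1$ gives $z_k=0$. In both cases the series diverges and, by Lemma \ref{Necessary}, no equilibrium is collusive.

We may thus assume that $p=p_n<1$ and that the terms $d_k=p^k/w_k$ are finite. Since $w_k$ is non-increasing, $d_{k+1}\geq pd_k$. We can write \eqref{Uk} as
\begin{equation}\label{Ud}
U_k=p^k\sum_{j\geq1}d_{k+j}^{-1}\,p^j\,\Pi^jf_{z_{k+j}}.
\end{equation}
Note also that $g(z)/z$ is bounded above and away from zero on $(0,y^*]$.

\emph{Necessity.} Suppose that $\sum_kd_k=\infty$, and let $(z_k)$ satisfy \eqref{NC}. By Lemma \ref{Necessary}, it suffices to show that $z_k=0$ for all $k$. Put $v_k=g(z_k)e^{-az_k}/d_k$ and $\varepsilon=\theta_\rho-|\nu|>0$, so that $2\nu^+=-a-\varepsilon$. Then \eqref{NC}, \eqref{Ud} and Lemma \ref{Compare} give
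\[ v_k\leq\sum_{j\geq1}\pi_j(z_k)\,v_{k+j}\,e^{-\varepsilon z_{k+j}}. \]
Choose $c>0$ such that $\varepsilon z\geq cg(z)e^{-az}$ on $[0,y^*]$. Then $e^{\varepsilon z_k}\geq1+cd_kv_k$, and so
\begin{equation}\label{Recursion}
v_k\leq\sum_{j\geq1}\pi_j(z_k)u_{k+j},\qquad\text{where } u_k=\frac{v_k}{1+cd_kv_k}\leq\frac1{cd_k}.
\end{equation}

Fix $L>0$ so large that $\kappa(1+p/L)<1$ and $A/(1-\kappa(1+p/L))\leq L$. For an integer $\ell$, define
\[ H_k=\sum_{k<i\leq\ell}d_i,\qquad Z_k=H_k+Ld_k. \]
We claim that, for the weights $\pi_j=\pi_j(y)$ at any $y\in[0,y^*]$,
\begin{equation}\label{Super}
H_k\sum_{j\geq1}\frac{\pi_j}{Z_{k+j}}\leq1.
\end{equation}
Indeed, $Z_k\leq H_{k+1}+(1+L/p)d_{k+1}\leq(1/p+1/L)Z_{k+1}$. Together with \eqref{Tail}, this gives
\[ \sum_{j\geq i}\frac{\pi_j}{Z_{k+j}}\leq\frac{A\pi_i}{Z_{k+i}}\sum_{l\geq0}\kappa^l(1+p/L)^l\leq\frac{L\pi_i}{Z_{k+i}}. \]
Since $H_k\leq Z_{k+j}-Ld_{k+j}+\sum_{i=1}^jd_{k+i}$, it follows that
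\[ H_k\sum_{j\geq1}\frac{\pi_j}{Z_{k+j}}\leq1-L\sum_{j\geq1}\frac{\pi_jd_{k+j}}{Z_{k+j}}+\sum_{i\geq1}d_{k+i}\sum_{j\geq i}\frac{\pi_j}{Z_{k+j}}\leq1. \]
All sums here are finite, as $d_k/Z_k\leq1/L$.

We now show by backward induction that $u_k\leq L/(cZ_k)$. For $k\geq\ell$, this is the bound on $u_k$ in \eqref{Recursion}. Let $k<\ell$, and suppose that it holds for all larger indices. Then \eqref{Recursion} and \eqref{Super} give $v_k\leq L/(cH_k)$. As $u_k$ is increasing in $v_k$, we get $u_k\leq L/(c(H_k+Ld_k))$, which completes the induction. We have shown that
\[ v_k\leq\frac{L}{c\,(d_{k+1}+\dots+d_\ell)}\qquad\text{for all }\ell>k. \]
Letting $\ell\to\infty$ gives $v_k=0$, that is, $z_k=0$.

\emph{Sufficiency.} Suppose that the tails $G_k=\sum_{i\geq k}d_i$ are finite. For small $\delta>0$, define $z_k\in(0,y^*]$ by
\[ g(z_k)=\delta d_k/G_k. \]
Then $z_k$ is at most a fixed multiple of $\delta d_k/G_k$, and $d_k/G_k\leq1$. We can therefore choose $\delta$ so that, for all $k$,
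\[ e^{az_k}\geq1-\frac{d_k}{G_k}=\frac{G_{k+1}}{G_k},\qquad e^{bz_k}\leq1+\frac{d_k}{AG_k}. \]
Let $y\in(0,z_k)$ and $\pi_j=\pi_j(y)$. By \eqref{Ud} and Lemma \ref{Compare},
\[ U_k(y)\geq(n-1)p^ke^{ay}\sum_{j\geq1}\pi_j\frac{\delta e^{-bz_{k+j}}}{G_{k+j}}\geq(n-1)p^k\delta\,\frac{G_{k+1}}{G_k}\sum_{j\geq1}\frac{\pi_j}{G_{k+j}+d_{k+j}/A}. \]
By the second inequality in \eqref{Tail},
\[ \sum_{j\geq1}\pi_j\left(G_{k+j}+\frac{d_{k+j}}A\right)=G_{k+1}-\sum_{i\geq1}d_{k+i}\left(\sum_{j>i}\pi_j-\frac{\pi_i}A\right)\leq G_{k+1}. \]
Jensen's inequality now yields
\[ U_k(y)\geq(n-1)p^k\delta/G_k=(n-1)w_kg(z_k)\geq(n-1)w_kg(y). \]
Since $W_{z_k}\geq g$, condition \eqref{SC} holds, and the trigger profile is subgame perfect by Lemma \ref{Trigger}. Its joint payoff exceeds $V^c$ by at least $w_1\Pi f_{z_1}>0$.
\end{proof}

\begin{remark}
Suppose that $p$ is unknown and has a common prior on $[0,1]$, so that $w_k$ is the $k$th moment of the prior. By \eqref{Test}, collusion is possible if and only if the event $\{p>p_n\}$ has positive prior probability, however small.
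\end{remark}

\begin{remark}
The test also resolves the critical case $p=p_n<1$. Let the catastrophe occur at the $i$th failed trial, the earlier failures being unobserved. Then $w_k$ is of order $k^{i-1}p_n^k$, so collusion is possible if and only if $i\geq3$.
\end{remark}

\section{Some Illustrations}

Both examples concern the Bernoulli case.

\subsection{Geometric Brownian Motion}

Let $h(x)=x^\eta$, where $\eta>0$ and $r>\eta\alpha+\frac12\beta^2\eta(\eta-1)$. In the coordinate of Section 5, the function $g$ is a multiple of $e^{\eta\beta y}-1$. Hence
\[ y^*=\frac1{\eta\beta}\log\frac{b_q}{b_q-\eta\beta},\qquad \Gamma(z)=\frac{\theta_q+\theta_\rho}{2\theta_\rho}-\frac{\lambda p}{\theta_\rho}\int_0^ze^{a_\rho u}\,\frac{e^{\eta\beta(z-u)}-1}{e^{\eta\beta z}-1}\,du. \]
The integrand increases with $z$, so $\Gamma$ is strictly decreasing. An interior threshold is therefore the unique root of $\Gamma(z)=n$.

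The example in \cite{Lempa} has $\eta=1/2$, $\alpha=0.05$, $\beta=0.25$, $r=0.1$ and $K=C=\lambda=1$. In the original coordinate, $x_0\approx4.273$ and $x^*\approx5.145$. We find $p_2\approx0.980$ and $p_3\approx1.059$. Thus three investors can never collude, and two can do so only if the probability of a catastrophe is below about two per cent per exit. Even for $p=1$, two investors can raise the threshold only to $x_2^*\approx4.41$.

More frequent exits allow a longer delay relative to the monopoly one. Let $\lambda\to\infty$ with $p<1$ fixed, and put $\sigma=\sqrt{1-p}$. Then $\theta_qy^*\to1$, and
\[ \Gamma(y^*)\to\frac{1+\sigma}{2\sigma}-\frac{p\,(e^{-\sigma}-1+\sigma)}{2\sigma^3}. \]
Numerically, the limit equals $2$ at $p\approx0.967$. In this regime, the best threshold of two investors moves from the competitive one to the monopoly one as $p$ rises from $8/9$ to about $0.967$.

\subsection{Exponential Ornstein--Uhlenbeck Process}

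Let $\log X$ have the generator $\frac12\frac{d^2}{dy^2}-\gamma y\frac{d}{dy}$, where $\gamma>0$, and let $h$ be bounded. By Proposition \ref{Rigid}, the critical number $n^*$ depends on the costs. Choose them so that the break-even point is the long run mean $y=0$. We have
\[ \psi_s(y)=\varphi_s(-y)=\int_0^\infty u^{s/\gamma-1}e^{\sqrt{2\gamma}\,yu-u^2/2}du. \]
With $I(c)=\int_0^\infty u^{c-1}e^{-u^2/2}du$, this gives $b_s(0)=-a_s(0)=\sqrt{2\gamma}\,I(s/\gamma+1)/I(s/\gamma)$. Since $cI(c)\to1$ as $c\to0$, we obtain
\[ \Gamma_0(0)=\frac12\left(1+\frac{b_q(0)}{b_\rho(0)}\right)\to\frac12\left(1+\frac q\rho\right)\qquad\text{as }\gamma\to\infty. \]
By Theorem \ref{Main}(3), collusion is possible for large $\gamma$ whenever $\lambda p/q>1-(2n-1)^{-1}$. For two investors this bound is $2/3$, while geometric Brownian motion always requires $\lambda p/q>8/9$.

\end{document}
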